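# THE LIMITS OF CONSTANT MOMENTUM IN A BLOCK-RANDOMIZED ALGORITHM FOR TENSOR CP DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mBrasCPD algorithm of Wang, Cui and Han adds heavy-ball momentum to a block-randomized method for the canonical polyadic decomposition (CPD) of a tensor of order $N\ge3$. We study how much a constant stepsize $\alpha$ and momentum $\beta$ can gain. Rates are measured on convex quadratics, with convex regularizers allowed when the Hessian is nonsingular, for exact block gradients and condition number $\kappa\to\infty$. The best tuning improves the worst-case linear rate in expectation by exactly the factor $N/(N-1)$. Almost sure rates can be much better: on unregularized decoupled quadratics, a momentum slightly above $N$ improves the exponent of $\kappa$. Nevertheless, no tuning improves the worst-case almost sure rate by more than the factor $(N-1)/(N-2)$. Both limits cover all $\alpha>0$ and all real $\beta$, even depending on $\kappa$, and the hard instances are CPD problems with affine constraints. For nonconvex CPD with $0\le\beta\le1$, block curvature at most $L$ and square-summable gradient errors, we also obtain the sharp stepsize range $\alpha L<2(N-\beta^2)/(N-\beta)$ for summability of the expected squared stationarity measure.

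**Key words:** *momentum, block-randomized algorithm, canonical polyadic decomposition, lower bound, random matrix products*

**Mathematics Subject Classification:** *15A69, 60B20, 90C25, 90C26*

## 1 Introduction

The canonical polyadic decomposition (CPD) approximates a tensor $\boldsymbol{\mathcal X}$ of order $N$ by a sum of $R$ rank-one tensors. With regularizers or constraints $h_n$ on the factor matrices, it is computed by minimizing

$$\Phi=f+\sum_{n=1}^N h_n(\boldsymbol A_{(n)}),\qquad f=\frac12\Big\|\boldsymbol{\mathcal X}-\sum_{r=1}^R\boldsymbol A_{(1)}(:,r)\circ\cdots\circ\boldsymbol A_{(N)}(:,r)\Big\|_F^2. \tag{1.1}$$

Throughout, $N\ge3$ is fixed. The loss is a convex quadratic in each factor, which favors block methods. The BrasCPD algorithm [3] draws a mode at random, estimates its gradient from sampled fibers and takes a proximal step. Wang, Cui and Han [11] added Polyak's momentum term [9] and named the result mBrasCPD. For constant parameters, their convergence condition is $\beta\ge0$ and $\alpha L<1-2\beta$, where $L$ bounds the block curvature. Later variants incorporate variance reduction [8, 12].

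On quadratics with condition number $\kappa$, Polyak's method reduces the iteration count from order $\kappa$ to order $\sqrt\kappa$. In mBrasCPD, however, the momentum is the displacement of the previous iteration, so it acts only when the same mode is drawn twice in a row. Sun et al. [10] noticed this for the unregularized update and observed little gain in experiments. They proved convergence for $0\le\beta<\sqrt N$ and $\alpha L<2(1-\beta/\sqrt N)$, with $L$ a Lipschitz constant of the full gradient.

We know of no published lower bound for this update. For the deterministic heavy-ball method, non-acceleration was proved in [6], and the best constant speedup was determined in [7]. Those results require nonquadratic functions.

In this paper we determine how far the guarantees for constant parameters can be improved.

1. For $0\le\beta\le1$, under the other assumptions of [11], convergence holds whenever
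$$\alpha L<\frac{2(N-\beta^2)}{N-\beta}. \tag{1.2}$$
This range is sharp for summability of the expected squared stationarity measure (Theorem 3.3).
2. On the convex quadratic class of Section 2.2, with exact block gradients, the best speedup in expectation tends to $N/(N-1)$ as $\kappa\to\infty$ (Theorem 3.4).
3. On the same class and in the same limit, the best almost sure speedup is at most $(N-1)/(N-2)$ (Theorem 4.5).

The third result is the main one, and it does not follow from the second. Random stepsizes can accelerate gradient descent almost surely on separable functions [1]. A large momentum turns long repetitions of one mode into such random long steps, and on decoupled problems it does improve the exponent of $\kappa$ (Proposition 4.3). The usual diagonal test problems therefore cannot give the lower bound.

We use a coupled instance in which rare excursions of a fast coordinate destabilize a slow one. This mechanism is that of the Derrida–Hilhorst singularity [2], established in [4] for positive random matrices whose disorder has a smooth, compactly supported density. Our entries have both signs, are discrete, may be unbounded and vary with $\kappa$, so we give a direct proof.

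Section 2 describes the algorithm and the problem class. Section 3 treats convergence in expectation, and Section 4 proves the almost sure bound. Section 5 concludes.

## 2 Algorithm and Problem Class

### 2.1 mBrasCPD

Write $x=(x_1,\dots,x_N)$ for the blocks, $h=\sum_nh_n$, $q=1/N$ and $d^k=x^k-x^{k-1}$.

**Algorithm 1** (mBrasCPD [11] with constant parameters)

**Input:** $\alpha>0$, $\beta\in\mathbb R$ and $x^{-1}=x^0\in\operatorname{dom}\Phi$. For $k=0,1,\dots$:

1. Draw $n=\xi_k$ uniformly from $\{1,\dots,N\}$, independently of the past.
2. Sample mode-$n$ fibers, and let $G^k$ be the block gradient of their loss, scaled to be unbiased.
3. Leave the other blocks unchanged and set
$$x_n^{k+1}=\operatorname{Prox}_{\alpha h_n}\big(x_n^k-\alpha G^k+\beta d_n^k\big). \tag{2.1}$$

Note that $d^k$ is supported in block $\xi_{k-1}$.

### 2.2 Worst-case rates

Let $\mathcal C_\kappa$ consist of the instances $(\Phi,x^0)$, with arbitrary block dimensions, such that:

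- $f$ is a convex quadratic, bounded below, with Hessian $H$;
- $H_{nn}\preceq I$ for all $n$, and all nonzero eigenvalues of $H$ are at least $1/\kappa$;
- each $h_n$ is proper, closed and convex, and $h=0$ if $H$ is singular.

On this class we run (2.1) with $G^k=\nabla_nf(x^k)$. With $\Phi^*=\inf\Phi$, define

$$\mathcal R_E(\alpha,\beta;\kappa)=\inf_{\mathcal C_\kappa}\Big(-\limsup_{k\to\infty}\tfrac1k\log\mathbb E[\Phi(x^k)-\Phi^*]\Big).$$

Let $\mathcal R_{as}(\alpha,\beta;\kappa)$ be the supremum of the numbers $\varrho$ such that, on every instance, $\limsup_k\frac1k\log(\Phi(x^k)-\Phi^*)\le-\varrho$ almost surely. Markov's inequality and the Borel–Cantelli lemma give $\mathcal R_E\le\mathcal R_{as}$.

All our hard instances have scalar blocks and the form

$$f(x)=\tfrac12\Big\|\sum_nx_nv_n\Big\|^2,\qquad h=0,\qquad v_n\ne0. \tag{2.2}$$

The *scalar instance* with curvature $\lambda$ has $H=\lambda I$ and $x^0=(1,0,\dots,0)$.

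**Lemma 2.1.** *For every instance (2.2), there is a problem (1.1), with each $h_n$ the indicator of a line, on which Algorithm 1 with any number of sampled fibers reproduces the exact-gradient iterates and objective values of (2.2).*

*Proof.* Pad the $v_n$ with zeros so that their dimension $I$ is a power of two. Let $\chi_1,\dots,\chi_I$ be the normalized columns of a Hadamard matrix. Take $\boldsymbol{\mathcal X}=0$ and $R=NI$ components, indexed by $(n,r)$. Component $(n,r)$ has mode-$n$ column $x_nv_{n,r}\chi_r/\|v_n\|$, and its other columns are fixed at $\|v_n\|^{1/(N-1)}\chi_r$.

Each factor then ranges over a line with isometric coordinate $x_n$. The model tensor is $\sum_rz_r\chi_r\circ\cdots\circ\chi_r$, where $z=\sum_nx_nv_n$. Every fiber has squared norm $\|z\|^2/I^{N-1}$. Thus every scaled sampled loss equals (2.2) on the feasible set, and the projection in (2.1) retains only its derivative along the line. □

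## 3 Convergence Analysis

We begin with the assumption and two lemmas.

**Assumption 3.1.** Each $h_n$ is proper, closed and convex, and $\Phi^*$ is finite. The function $f$ is a convex quadratic in each block, and $\langle d^k,\nabla^2f(x^k)d^k\rangle\le L\|d^k\|^2$ for all $k$. The errors $e^k=G^k-\nabla_{\xi_k}f(x^k)$ satisfy $\sum_k\mathbb E\|e^k\|^2<\infty$.

This holds for (1.1) under the hypotheses of [11] with a constant stepsize. It also holds on $\mathcal C_\kappa$, with $L=1$ and $e^k=0$. Let $\mathbb E_k$ denote expectation given the history before iteration $k$, and put

$$F_k=\alpha(\Phi(x^k)-\Phi^*),\qquad Q_k=\alpha\langle d^k,\nabla^2f(x^k)d^k\rangle,$$
$$\mathcal E_k=F_k+q\beta F_{k-1}+\|d^k\|^2-\tfrac12Q_k.$$

**Lemma 3.1.** *Suppose that Assumption 3.1 and (1.2) hold and $0\le\beta\le1$. There is $c>0$, depending only on $N$, $\beta$ and $\alpha L$, such that $\mathcal E_k\ge c\|d^k\|^2$ and*

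$$\mathbb E_k\mathcal E_{k+1}\le\mathcal E_k-c\|d^k\|^2-\alpha\,\mathbb E_k\langle e^k,d^{k+1}+\beta d^k\rangle.$$

*Proof.* Put $b=q\beta$. Evaluating $\Phi\ge\Phi^*$ at $(x^k+bx^{k-1})/(1+b)$ and using convexity of $h$ gives $F_k+bF_{k-1}\ge bQ_k/(2+2b)$. Hence $\mathcal E_k\ge\|d^k\|^2-Q_k/(2+2b)$. The first claim follows because (1.2) implies $\alpha L<2+2b$.

Write $d=d^k$ and $d'=d^{k+1}$, and suppose that $\xi_k=\xi_{k-1}=n$. By (2.1), $\beta d-d'-\alpha G^k\in\alpha\,\partial h_n(x_n^{k+1})$. Apply the subgradient inequality at $x^k$ and at $x^{k-1}$, and expand $f$ exactly in block $n$:

$$\begin{aligned}
F_{k+1}&\le F_k+\langle\beta d-d'-\alpha e^k,d'\rangle+\tfrac12Q_{k+1},\\
F_{k+1}&\le F_{k-1}+\langle\beta d-d'-\alpha e^k,d'+d\rangle+\tfrac12Q_{k+1}-\tfrac12Q_k.
\end{aligned}$$

Adding these with weights $1-\beta$ and $\beta$ cancels $\langle d,d'\rangle$. If $\xi_k\ne\xi_{k-1}$ or $k=0$, the first inequality holds without the term $\beta d$. In all cases,

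$$\begin{aligned}
F_{k+1}-F_k+\|d'\|^2-\tfrac12Q_{k+1}\le{}&\mathbf 1_{\{\xi_k=\xi_{k-1}\}}\big[\beta(F_{k-1}-F_k)+\beta^2\|d\|^2-\tfrac\beta2Q_k\big]\\
&-\alpha\langle e^k,d'+\beta d\rangle.
\end{aligned}$$

With the first claim and Young's inequality, this shows inductively that all terms are integrable. The indicator has conditional mean $q$, so

$$\mathbb E_k\mathcal E_{k+1}\le\mathcal E_k-(1-q\beta^2)\|d\|^2+\tfrac12(1-q\beta)Q_k-\alpha\,\mathbb E_k\langle e^k,d'+\beta d\rangle. \tag{3.1}$$

Now use $Q_k\le\alpha L\|d\|^2$ and (1.2). □

**Lemma 3.2.** *Let $\beta\in\mathbb R$ and $a=\alpha\lambda$. If $\sum_k\mathbb E\|x^k\|^2<\infty$ on the scalar instance, then $|\beta|<N$ and $a(N-\beta)<2(N-\beta^2)$.*

*Proof.* We have $\mathbb Ed^{k+1}=q\beta\,\mathbb Ed^k-qa\,\mathbb Ex^k$, and therefore

$$\sum_{k\ge0}w^k\,\mathbb Ex_1^k=\frac{1-q\beta w}{(1-w)(1-q\beta w)+qaw}. \tag{3.2}$$

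The numerator and denominator have no common zero. Since $\mathbb Ex_1^k\to0$, all poles lie outside the closed unit disc, which forces $|q\beta|<1$.

When $h=0$ and $e^k=0$, the two subgradient inequalities above are equalities. So (3.1) is an equality for every real $\beta$. Summing it gives

$$\big(1-q\beta^2-\tfrac a2(1-q\beta)\big)\sum_k\mathbb E\|d^k\|^2=\mathcal E_0=(1+q\beta)F_0>0.\qquad\square$$

Let $\Delta^k$ have blocks $\Delta_n^k=\operatorname{Prox}_{\alpha h_n}(x_n^k-\alpha\nabla_nf(x^k)+\beta d_n^k)-x_n^k$. Up to the factor $-1/\alpha$, this is the stationarity measure of [11].

**Theorem 3.3.** *Let $0\le\beta\le1$. Under Assumption 3.1 and (1.2), $\sum_k\mathbb E(\|d^k\|^2+\|\Delta^k\|^2)<\infty$. If (1.2) fails, then $\sum_k\mathbb E\|\Delta^k\|^2=\infty$ on the scalar instance with curvature $L$.*

*Proof.* Summing Lemma 3.1 gives

$$c\sum_{k\le K+1}\mathbb E\|d^k\|^2\le\mathcal E_0+\alpha\sum_{k\le K}\mathbb E\big[\|e^k\|(\|d^{k+1}\|+\|d^k\|)\big].$$

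By Young's inequality, the left side is bounded uniformly in $K$. Nonexpansiveness of the proximal map gives $\|\Delta^k_{\xi_k}\|\le\|d^{k+1}\|+\alpha\|e^k\|$. Also $\mathbb E_k\|\Delta^k_{\xi_k}\|^2=q\|\Delta^k\|^2$. This proves the first claim.

On the scalar instance, $\mathbb E\|d^{k+1}\|^2=q\,\mathbb E\|\Delta^k\|^2$ and $\alpha Lx^k=\beta d^k-\Delta^k$. The second claim follows from Lemma 3.2. □

**Theorem 3.4.** *As $\kappa\to\infty$,*

$$\sup_{\alpha>0}\mathcal R_E(\alpha,0;\kappa)\sim\sup_{\alpha>0}\mathcal R_{as}(\alpha,0;\kappa)\sim\frac4{N\kappa},\qquad\sup_{\alpha>0,\ \beta\in\mathbb R}\mathcal R_E(\alpha,\beta;\kappa)\sim\frac4{(N-1)\kappa}.$$

*For fixed $\beta\in[0,1]$ and $\alpha$ satisfying (1.2) with $L=1$, we have $\kappa\mathcal R_E\to2\alpha/(N-\beta)$.*

*Proof.* Suppose that $\mathcal R_E>0$. Lemma 3.2 with $\lambda=1$ gives $\beta^2<N$ and

$$\gamma:=\frac{\alpha}{N-\beta}<\frac{2(N-\beta^2)}{(N-\beta)^2}\le\frac2{N-1},$$

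because $(N-\beta)^2-(N-1)(N-\beta^2)=N(\beta-1)^2$. For $\lambda=1/\kappa$, the function (3.2) has a pole at $1+\gamma/\kappa+O(\kappa^{-2})$, uniformly in these parameters. By Jensen's inequality, $\mathcal R_E\le2\gamma/\kappa+O(\kappa^{-2})$.

If $\beta=0$, the scalar instances also give $\mathcal R_{as}<0$ for $\alpha>2$, and $\mathcal R_{as}\le-2q\log(1-2/\kappa)$ for $\alpha\le2$.

It remains to prove $\liminf\kappa\mathcal R_E\ge2\gamma$ for fixed parameters as in the last statement. Taking $\beta=0$ or $\beta=1$ and letting $\alpha\uparrow2$ then completes the proof.

Normalize $\Phi^*=0$, let $x^*$ be a minimizer, and let $\Pi$ project onto the range of $H$. Put $\Phi_k=\Phi(x^k)$ and $D_k=\|\Pi(x^k-x^*)\|^2$, so that $\Phi_k\ge D_k/(2\kappa)$. By the definition of $\Delta^k$,

$$g:=(\beta d^k-\Delta^k)/\alpha\in\nabla f(x^k)+\partial h(x^k+\Delta^k),\qquad\Pi g=g.$$

As in [5], we use a shifted iterate, here $z^k=x^k+\beta d^k/(N-\beta)$. Since $\mathbb E_kd^{k+1}=q\Delta^k$, we have $\mathbb E_kz^{k+1}=z^k-\gamma g$. Convexity and the block curvature bound give

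$$\begin{aligned}
\langle g,x^k+\Delta^k-x^*\rangle&\ge\Phi_k+\tfrac1{2\kappa}D_k+\langle\nabla f(x^k),\Delta^k\rangle+h(x^k+\Delta^k)-h(x^k)\\
&\ge\Phi_k+\tfrac1{2\kappa}D_k+N(\mathbb E_k\Phi_{k+1}-\Phi_k)-\tfrac12\|\Delta^k\|^2.
\end{aligned}$$

Let $V_k=\|\Pi(z^k-x^*)\|^2+2\gamma N\Phi_k$. Expanding the square and using $\|\Delta^k\|^2=N\,\mathbb E_k\|d^{k+1}\|^2$, we obtain

$$\mathbb E_kV_{k+1}\le V_k-2\gamma\Phi_k-\tfrac\gamma\kappa D_k+C_0\big(\|d^k\|^2+\mathbb E_k\|d^{k+1}\|^2\big),$$

where $C_0$ depends only on $N,\alpha,\beta$. Fix $\delta\in(0,1)$, let $C_1=(2C_0+1)/c$, and set

$$Y_k=V_k+\delta\gamma\Phi_{k-1}+C_1\mathcal E_k-C_0\|d^k\|^2.$$

Lemma 3.1 yields

$$\mathbb E_kY_{k+1}\le Y_k-(2-\delta)\tfrac\gamma\kappa D_k-\delta\gamma(\Phi_k+\Phi_{k-1})-\|d^k\|^2,$$
$$2\gamma N\Phi_k\le Y_k\le(1+\delta)D_k+C_\delta(\Phi_k+\Phi_{k-1}+\|d^k\|^2),$$

with $C_\delta$ independent of $\kappa$ and of the instance. For large $\kappa$, it follows that $\mathbb EY_{k+1}\le\big(1-\frac{2-\delta}{1+\delta}\frac\gamma\kappa\big)\mathbb EY_k$. Let $\delta\downarrow0$. □

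**Remark 3.5.** Within the parameter ranges of [11] and [10], the supremum of $\alpha/(N-\beta)$ occurs at $\beta=0$. The gain from momentum therefore appears only in the larger range (1.2). It is largest at $\beta=1$, with $\alpha L$ close to $2$.

## 4 Almost Sure Lower Bound

A *run* is a maximal sequence of iterations that draw the same block. Run lengths are independent of each other and of the block labels, with $\mathrm P(\ell=j)=(1-q)q^{j-1}$. Each run starts without momentum. On the scalar instance, a run of length $\ell$ in block 1 multiplies $x_1$ by $P_\ell(\alpha\lambda)$, where

$$P_{-1}=P_0=1,\qquad P_{j+1}(a)=(1+\beta-a)P_j(a)-\beta P_{j-1}(a). \tag{4.1}$$

Put

$$\Gamma(a)=\mathbb E\log|P_\ell(a)|,\qquad a_0(\beta)=\frac{2(N-1)(N-\beta)}{N(N-2)}.$$

Runs in block 1 start with frequency $q(1-q)$. The law of large numbers gives

$$\mathcal R_{as}(\alpha,\beta;\kappa)\le-2q(1-q)\,\Gamma(a)\qquad(\alpha/\kappa\le a\le\alpha). \tag{4.2}$$

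Below, $c$ and $C$ denote positive constants that are independent of $\kappa$ and may change from line to line.

### 4.1 Decoupled problems

With $\tau_i=1+\beta+\dots+\beta^{i-1}$, recursion (4.1) is equivalent to

$$P_\ell(a)=1-a\sum_{j=0}^{\ell-1}\tau_{\ell-j}P_j(a). \tag{4.3}$$

In particular, $-P_\ell'(0)=\bar\tau_\ell:=\tau_1+\dots+\tau_\ell$. If $|\beta|<N$, then $\mathbb E\bar\tau_\ell=1/((1-q)(1-q\beta))$.

**Lemma 4.1.**

*(a) If $b>1$, $|\beta|\le b$ and $z\in\mathbb C$, then $|P_\ell(z)-1|\le C|z|b^\ell e^{C|z|\ell}$ with $C=b/(b-1)^2$.*

*(b) Let $\beta$ range over a compact subset of $\{|\beta|>1\}$. For every large odd $\ell_*$, the polynomial $P_{\ell_*}$ has a positive zero $a_*\asymp|\beta|^{-\ell_*}$, at which no other $P_\ell$ vanishes. For some $\rho=|\beta|+O(a_*)$,*

$$|1-P_\ell(a_*)|\le C\rho^{\ell-\ell_*}\quad(\ell\ge1),\qquad|P_\ell(a_*)|\ge c\rho^{\ell-\ell_*}\quad(\ell>\ell_*).$$

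*(c) We have $\Gamma(a)>0$ if $a>2+2|\beta|$; or if $\beta\le0$ and $a>2$; or if $0<\beta<1$ and $a>\max\{a_0(\beta),(1+\sqrt\beta)^2\}$.*

*Proof.* (a) By (4.3), $v_\ell=b^{-\ell}|P_\ell(z)-1|$ satisfies $v_\ell\le\frac{|z|}{b-1}\sum_{j<\ell}(b^{-j}+v_j)$. Apply Gronwall's inequality.

(b) For small $a$, we have $P_\ell=(1-w)r_1^\ell+wr_2^\ell$, where

$$r_1=1+O(a),\qquad r_2=\beta+O(a),\qquad w=-\frac{a\beta}{(\beta-1)^2}+O(a^2).$$

Thus $P_\ell(u(\beta-1)^2\beta^{-\ell-1})\to1-u$ uniformly for $u\in[0,2]$ as $\ell\to\infty$ through odd values. This gives the zero. At that zero, $P_\ell=(1-w)r_1^\ell(1-(r_2/r_1)^{\ell-\ell_*})$. Take $\rho=|r_2|$, and use this formula for $\ell>\ell_*$ and part (a) for $\ell\le\ell_*$.

(c) In the first two cases, induction in (4.1) shows that $|P_\ell|$ is strictly increasing.

In the third case, let $\rho$ be the larger root of $\rho^2-(a-1-\beta)\rho+\beta$. By induction $-P_{\ell+1}/P_\ell\ge\rho$, so $|P_\ell|\ge(a-1)\rho^{\ell-1}$. Since $a>a_0(\beta)\ge2+2(1-\beta)/(N-1)$,

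$$e^{(N-1)\Gamma(a)}\ge(a-1)^{N-1}\rho>(3-2\beta)\max\{\sqrt\beta,(1-\beta)/2\}>1.$$

For the last inequality, use the second entry of the maximum if $\beta\le1/5$, and the first otherwise. □

The next lemma is a standard consequence of Jensen's formula and Harnack's inequality.

**Lemma 4.2.** *Let $Q$ be a polynomial with $Q(0)=1$ and $\log|Q|\le S$ on the unit disc. Then $Q(z)=Q_0(z)\prod_j(1+w_jz)$, where the product contains all linear factors with $|w_j|\ge2$. There are at most $S/\log2$ such factors, and $\log|Q_0(z)|\ge-8S|z|$ for $|z|\le1/4$. In particular, the mean of $\log|Q|$ over an interval $I\subset[0,1/4]$ is at least $-C_IS$.*

*Proof.* Jensen's formula bounds the number of factors. On the unit circle, $|Q_0|\le|Q|$. Hence $S-\log|Q_0|$ is nonnegative and harmonic in $|z|<1/2$, and Harnack's inequality gives the bound. Finally, the mean of $\log|1+wz|$ over $I$ is bounded below uniformly in $w\in\mathbb C$. □

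**Proposition 4.3.** *There are $\beta>N$ and $\alpha,c>0$, depending only on $N$, with the following property. On every instance in $\mathcal C_\kappa$ with $h=0$ and block-diagonal $H$, the almost sure rate is at least $c\kappa^{-s}$, where $s=\log N/\log\beta<1$.*

*Proof.* Let $\beta\in[N,N+1]$ and $0<a\le\alpha$, with $\alpha$ small. Let $j$ be the largest integer with $a\beta^j\le c_0$, for a small constant $c_0$. By Lemma 4.1(a) and (4.3), $\frac12\le P_\ell(a)\le1-a\beta^{\ell-1}$ for $1\le\ell\le j$, and $\log|P_\ell(a)|\le C(\ell-j)$ for $\ell>j$. Hence

$$\Gamma(a)\le-N^{-j}\Big(c\sum_{i=0}^{j-1}(N/\beta)^i-C\Big),$$

with constants uniform in $\beta$. Choose $\beta>N$ close to $N$, and then $\alpha$ small, so that the bracket exceeds 1. Then $\Gamma(a)\le-ca^s$.

Apply the law of large numbers in each eigendirection of each block. Iterates inside a run do not affect the rate, because the length of the $i$th run is $o(i)$ almost surely. □

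### 4.2 A coupled instance

Given $a,a_*\in(0,\alpha]$ and $0<\varepsilon\le1/4$, consider (2.2) with

$$v_{1,2}=\sqrt{a/\alpha}\,\big(\sqrt{1-\varepsilon},\,\pm\sqrt\varepsilon\big),\qquad v_3=\dots=v_N=\sqrt{a_*/\alpha}\,(1,0), \tag{4.4}$$

started where $\sum_nx_nv_n=(0,1)$. The nonzero eigenvalues of $H$ are those of the diagonal matrix $\sum_nv_nv_n^T$, and the smaller one is $2a\varepsilon/\alpha$.

Let $\kappa\to\infty$ along a sequence, with all parameters allowed to depend on $\kappa$. Write $U\lesssim V$ for $U\le C(\log\kappa)^CV$. Set

$$\eta=(\log\kappa)^{-3/4},\qquad P=P_\ell(a),\qquad P_*=P_\ell(a_*),\qquad\theta=\mathrm P(P_*=0).$$

Thus $1/\eta\lesssim1$, while $\kappa^\eta$ exceeds every power of $\log\kappa$.

**Proposition 4.4.** *Suppose that $a,a_*\in[c\alpha,\alpha]$ and $\theta>0$. Suppose also that there are $0<p\le p'$, with $t:=p'+3\eta\le\min\{1,2p\}$, such that:*

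- *(H1) $\mathbb E|P|^p\le1$ and $\mathbb E|P_*|^p\le1$;*
- *(H2) $\mathbb E|P|^{p'}\ge1+\eta\theta$ and $\mathbb E|P|^{p'}+(N-2)\mathbb E|P_*|^{p'}\ge N-1+\eta\theta$;*
- *(H3) $\mathbb E(1+|1-Z|)^t-1\lesssim\theta$ and $\mathbb E\max(1,|Z|)^t\le2-c$ for $Z=P$ and $Z=P_*$;*
- *(H4) $\mathrm P(|1-P|\ge c_0)\ge c_0\theta$ and $\mathrm P(|P_*|\ge c_0)\ge c_0$ for a constant $c_0\in(0,1/2]$.*

*Then, for all large $\kappa$, some instance (4.4) belongs to $\mathcal C_\kappa$ and satisfies $\limsup_k\frac1k\log\Phi(x^k)>0$ almost surely.*

*Proof.* In this proof, $k$ indexes runs. Let $\sigma_k=1$ or $-1$ if run $k$ is in block 1 or 2, respectively, and $\sigma_k=0$ otherwise. Its multiplier is $Z_k=P_{\ell_k}(a)$ if $\sigma_k\neq0$, and $Z_k=P_{\ell_k}(a_*)$ otherwise. Put $\omega_k=1-Z_k$ and $\hat\omega_k=\min(1,|\omega_k|)$.

Write $\sum_nx_nv_n=(y\sqrt{\varepsilon/(1-\varepsilon)},\,u)$. A run in block $n$ multiplies the component of this vector along $v_n$ by $Z_k$ and fixes the orthogonal component. It therefore acts on $(y,u)^T$ by

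$$M_k=\begin{pmatrix}Z_k&-\sigma_k\omega_k\\0&1\end{pmatrix}+\varepsilon\sigma_k^2\omega_k\begin{pmatrix}1\\-\sigma_k\end{pmatrix}\begin{pmatrix}1&\sigma_k\end{pmatrix}. \tag{4.5}$$

A *round* ends at each run with $\sigma_k=0$, and a *cycle* ends at each run with $\sigma_k=Z_k=0$. After the first round, the rounds are i.i.d., and each ends a cycle with probability $\theta$. At the end of a cycle, $y=0$. Each cycle therefore multiplies $u$ by a polynomial $m(\varepsilon)$ with $m(0)=1$. After the first cycle these polynomials are i.i.d., and the cycle durations have finite mean.

Let $r=p'+2\eta$, and let $d\nu=\varepsilon^{-1-r}d\varepsilon$ on $[\kappa^{-2/3},1/4]$. We shall prove

$$\mathbb E\int\log|m(\varepsilon)|\,d\nu>0. \tag{4.6}$$

Then $\mathbb E\log|m(\varepsilon)|>0$ on a set of positive measure. Only countably many polynomials can occur in the first cycle, so we can choose $\varepsilon$ in this set avoiding all their zeros. The instance lies in $\mathcal C_\kappa$ for large $\kappa$, and the law of large numbers gives the conclusion.

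*Step 1: moments within a cycle.* For an interval $I$ of runs, let $X[I]$ be the largest value of $|\prod_{k\in J}Z_k|$ over subintervals $J\subset I$, including the empty one. For a round $G$, let $G^-$ and $G^+$ be the parts of the cycle before and after it. Define

$$S=1+\sum_k\log_2(1+|\omega_k|),\qquad T_G=\prod_{k\in G}\max(1,|Z_k|),$$
$$\Lambda_0=\max_GT_G\sqrt{X[G^-]X[G^+]},\qquad\Lambda=4S^2\Lambda_0.$$

Note that $S\ge1+\sum_k\hat\omega_k$. We claim that

$$\mathbb E[S\Lambda^r]\lesssim1. \tag{4.7}$$

The number $n$ of runs with $\sigma_k\ne0$ in a round satisfies $\mathrm P(n\ge j)\le2^{1-j}$. Hence $\mathbb Eg^{n+1}-1\le C(g-1)$ for $1\le g\le2-c$. By (H3), $\mathbb ET_G^t-1\lesssim\theta$, and so $\mathrm P(T_G\ge x)\lesssim\theta x^{-t}$ for $x\ge2$.

For $\delta\le t$, we have $\mathbb E(1+|\omega_k|)^\delta-1\lesssim\delta\theta$ for either type of run. Thus some $\delta\gtrsim1$ gives $\mathbb E\prod_{k\in G}(1+|\omega_k|)^\delta\le1+\theta/2$. Rounds that continue the cycle contribute at most $1-\theta/2$ to this expectation, and rounds that end it contribute at most $3\theta/2$. Summing a geometric series gives $\mathbb E2^{\delta(S-1)}\le3$. Consequently $(\mathbb ES^j)^{1/j}\lesssim j$, uniformly in $j\ge1$.

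Let $U_0=1$ and $U_k=\max(1,|Z_k|U_{k-1})$. Then $U_k^p\le|Z_k|^pU_{k-1}^p+\hat\omega_k$. By (H1) and optional stopping,

$$\mathrm P(X[\text{cycle}]\ge x)\le x^{-p}\,\mathbb ES\lesssim x^{-p}.$$

Now let $x_1,x_2,x_3\in\{1,2,4,\dots\}$. Stop at the first round boundary where $X$ of the past reaches $x_1$, and then after the next round with $T_G\ge x_2$. At a round boundary, the remaining cycle is either empty or a fresh cycle, whose expected number of rounds is $1/\theta$. Therefore

$$\mathrm P\big(\exists G:\ X[G^-]\ge x_1,\ T_G\ge x_2,\ X[G^+]\ge x_3\big)\lesssim x_1^{-p}x_2^{-t}x_3^{-p}.$$

Since $t\le2p$, dyadic summation gives $\mathbb E\Lambda_0^{t-\eta/2}\lesssim1$. As $r=t-\eta$, Hölder's inequality proves (4.7).

*Step 2: the large part of $m$ is linear and symmetric.* For disjoint intervals $I,I'$, splitting in a round that contains a boundary between them gives

$$X[I]X[I']\le\Lambda_0^2. \tag{4.8}$$

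There is also a cut between rounds such that $X\le\Lambda_0$ on both sides, one of which may be empty. To see this, take the first $G$ with $X[G^-\cup G]\ge X[G^+]$. By minimality, $X[G^-]\le X[G\cup G^+]$. So (4.8) gives $X[G^\pm]\le\Lambda_0$. Attach $G$ to the side with smaller $X$. That side then has $X\le T_G\min(X[G^-],X[G^+])\le\Lambda_0$.

Expand the product of the matrices (4.5) as $m(\varepsilon)=1+W\varepsilon+\sum_{n\ge2}m_n\varepsilon^n$. Then

$$W=-\sum_k\sigma_k^2\omega_k+\sum_{j<k}\sigma_j\sigma_k\omega_j\omega_k\prod_{j<i<k}Z_i. \tag{4.9}$$

A term of $m_n$ selects the rank-one part of (4.5) at indices $k_1<\dots<k_n$. Put $k_0=0$. The modulus of this term is at most the product, over $(j,k)=(k_{i-1},k_i)$, of

$$|\omega_k|\Big(1+\prod_{j<l<k}|Z_l|+\sum_{j<l<k}|\omega_l|\prod_{l<l'<k}|Z_{l'}|\Big)\le4S\hat\omega_k\,X[(j,k]].$$

Here we used $|\omega_k|\le2\hat\omega_k\max(1,|Z_k|)$. For $n\ge2$, (4.8) bounds the product of the $X$'s by $\Lambda_0^n$. Summing over the indices gives $|m_n|\le\Lambda^n/n!$.

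Let $V$ be the sum of the terms in (4.9) with $j$ and $k$ on opposite sides of the cut. The same estimates give $|W-V|\le\Lambda$ and $|V|\le\Lambda^2$. Thus

$$|m(\varepsilon)-1-V\varepsilon|\le e^{\Lambda|\varepsilon|}-1\qquad(\varepsilon\in\mathbb C). \tag{4.10}$$

Condition on all $\sigma_k^2$ and $\ell_k$, which determine the cut. The nonzero $\sigma_k$ in a round alternate, and the initial signs of different rounds are independent and uniform. Reversing all signs after the cut replaces $V$ by $-V$. Hence $V$ has a symmetric distribution.

*Step 3: replacing $m$ by $1+V\varepsilon$.* For $w\in\mathbb C$, let $\Psi(w)=\int\log|1+w\varepsilon|\,d\nu$. We have

$$|\Psi(w)-\Psi(w')|\lesssim|w-w'|^r. \tag{4.11}$$

Indeed, scaling gives $|\Psi(w)|\lesssim|w|^r$, which suffices if $\min(|w|,|w'|)\le|w-w'|$. Otherwise, put $r'=(1+r)/2$ and integrate

$$\log\frac{|1+w\varepsilon|}{|1+w'\varepsilon|}\le2\left(\frac{\varepsilon|w-w'|}{\big|1-\varepsilon|w'|\big|}\right)^{r'}.$$

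The integral is $\lesssim|w-w'|^{r'}|w'|^{r-r'}\le|w-w'|^r$. Exchanging $w$ and $w'$ proves (4.11).

By (4.10), $|w\,m(-1/w)-(w-V)|\le2\Lambda$ for $|w|\ge\Lambda$. Consider the linear factors $1+w\varepsilon$ of $m$. If $|V|\le5\Lambda$, they all have $|w|\le7\Lambda$. If $|V|>5\Lambda$, Rouché's theorem shows that exactly one has $|w-V|<3\Lambda$, and all the others have $|w|<\Lambda$.

Since $\|M_k-I\|\le C|\omega_k|$ for $|\varepsilon|\le1$, we have $\log|m|\le CS$ on the unit disc. In both cases, Lemma 4.2 and (4.11) now give

$$\Psi(V)-\int\log|m|\,d\nu\lesssim S\Lambda^r. \tag{4.12}$$

*Step 4: the symmetric term has positive mean.* Let $\psi(x)=\frac12\int_x^\infty\log|1-v^2|\,v^{-1-r}dv$. A classical Mellin integral gives

$$\psi(0)=\frac{\pi}{2r}\cot\frac{\pi r}2\ge c(1-r)\ge c\eta.$$

The function $\psi$ increases on $[0,\sqrt2]$, and $\psi(x)\ge cx^{-r}$ for $x\ge\sqrt2$. Hence $\psi(x)\gtrsim\min(1,x^{-r})$. Moreover,

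$$\frac{\Psi(V)+\Psi(-V)}2=|V|^r\psi(\kappa^{-2/3}|V|)-\frac12\int_{1/4}^\infty\log|1-\varepsilon^2V^2|\,\varepsilon^{-1-r}d\varepsilon.$$

The last integral is $\lesssim\log(2+|V|)\lesssim\Lambda^r$. Combining symmetry, (4.7), (4.12) and $|W-V|\le\Lambda$, we get

$$\mathbb E\int\log|m|\,d\nu\ge(\log\kappa)^{-C}\,\mathbb E\min(|W|,\kappa^{2/3})^r-(\log\kappa)^C. \tag{4.13}$$

*Step 5: the truncated moment of $W$ is large.* Call a round *marked* if it consists of one run with $\sigma\ne0$ and $|\omega|\ge c_0$, followed by a run with $\sigma=0$ and $|Z|\ge c_0$. By (H4), a round is marked with probability at least $c\theta$. So the cycle contains a marked round with probability at least $c$.

After the first marked round, let $K_j$ be the modulus of the product of the next $j$ multipliers. Set it to zero as soon as a multiplier exceeds $\kappa^{1/3}$ in modulus. By (H3), this truncation reduces each moment in (H2) by $\lesssim\kappa^{-\eta}\theta$. The truncated moments $g,g_*$ therefore satisfy $g\ge1$ and $g+(N-2)g_*\ge N-1$ for large $\kappa$.

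Given the past, the truncated $p'$-th moment of the next multiplier is one of

$$\frac{g+(N-2)g_*}{N-1},\qquad\frac{2g+(N-3)g_*}{N-1}.$$

Both are at least 1, so $K_j^{p'}$ is a submartingale. Stop at the first time $\tau$ with $K_\tau=0$ or $K_\tau\ge\kappa^{1/3}$. This happens within the cycle, and $K_\tau\le\kappa^{2/3}$. Optional stopping gives $\mathbb EK_\tau^{p'}\ge1$, whence

$$\mathbb EK_\tau^r\ge\kappa^{2\eta/3}.$$

Suppose that $K_\tau>0$. We claim that, with conditional probability $\gtrsim1$, another marked round follows and the intervening multipliers have product at least $c_0/2$ in modulus.

If the current round is unfinished, require the next run to have $\sigma=0$ and $|Z|\ge c_0$. This has probability at least $c$. The expected sum of $\hat\omega_k$ over a round is $\lesssim\theta$. Hence there is an integer $n\ge1$, with $n\gtrsim1/\theta$, such that the sum over the next $n-1$ rounds is below $c_0$ with probability at least $1/2$.

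For $i\le n$, consider the event that the sum over the next $i-1$ rounds is below $c_0$ and round $i$ is marked. These events are disjoint, and each has probability at least $c\theta$. On each, the multipliers of those $i-1$ rounds have product at least $1-c_0\ge1/2$. This proves the claim.

In (4.9), the product of the signs of the two marked rounds then has a coefficient of modulus at least $cK_\tau$. For any values of the other signs, one of the four choices of these two signs gives $|W|\ge cK_\tau$. Therefore $\mathbb E\min(|W|,\kappa^{2/3})^r\gtrsim\kappa^{2\eta/3}$. By (4.13), this proves (4.6). □

### 4.3 The bound for all constant parameters

We can now prove the main result.

**Theorem 4.5.** *For every $N\ge3$,*

$$\limsup_{\kappa\to\infty}\ \kappa\sup_{\alpha>0,\ \beta\in\mathbb R}\mathcal R_{as}(\alpha,\beta;\kappa)\le\frac{4(N-1)}{N(N-2)}.$$

*Proof.* Otherwise, there is a sequence $(\alpha,\beta,\kappa)$ with $\kappa\to\infty$ along which $\kappa\mathcal R_{as}$ exceeds the right side by a fixed amount. By (4.2), $\Gamma<0$ on $[\alpha/\kappa,\alpha]$. Lemma 4.1(c) gives $\alpha\le2+2|\beta|$. Pass to a subsequence with $\beta\to\beta_\infty\in[-\infty,\infty]$.

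*Case 1: $|\beta_\infty|=\infty$.* By (4.1), $P_\ell(a)=\det(J-aI)$, where $J$ is tridiagonal with diagonal $(1,1+\beta,\dots,1+\beta)$ and off-diagonal entries $\sqrt\beta\in\mathbb C$. By Gershgorin's theorem, $\ell-1$ zeros of $P_\ell$ have modulus at least $|\beta|/2$. The reciprocal of the remaining zero is $\bar\tau_\ell+O(\ell/|\beta|)$. Its modulus is $\asymp|\beta|^{\ell-1}$, uniformly in $\ell$.

Put $\underline a=\alpha/20$, so that $2\underline a\le|\beta|/4$. The mean of $\log|P_\ell|$ over $[\underline a,2\underline a]$ is at least

$$\log_+(\underline a|\beta|^{\ell-1})-C\min(1,\underline a|\beta|^{\ell-1})-C\ell\underline a/|\beta|.$$

Let $j\ge1$ be minimal with $\underline a|\beta|^{j-1}\ge1$. Then $\underline a|\beta|^{j-2}\le1$. In the expectation over $\ell$, the negative terms total at most $CN^{-j}$ in modulus. The term $\ell=j+1$ contributes at least $cN^{-j}\log|\beta|$ to the positive part. Hence $\Gamma>0$ somewhere in the interval, a contradiction.

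In the remaining cases $\alpha$ is bounded, and we may assume $\alpha\to\alpha_\infty$. Put $\underline a=\alpha/\kappa$. Apply Lemmas 4.1(a) and 4.2 to $P_\ell(8\underline az)$. For fixed $\zeta\in(0,1]$, this gives

$$\frac1{\zeta\underline a}\int_{\underline a}^{(1+\zeta)\underline a}\log|P_\ell(a)|\,da\ge-C_\zeta\big(\log(1+C\underline ab^\ell)+\underline a\ell\big), \tag{4.14}$$

where $b\ge|\beta|$ is bounded away from 1. In each case we verify the hypotheses of Proposition 4.4, which gives the contradiction $\mathcal R_{as}<0$.

*Case 2: $|\beta_\infty|<N$.* Take $b<N$ in (4.14). Divided by $\underline a$, its left side tends to $-(1+\zeta/2)\bar\tau_\ell$, with $\bar\tau_\ell$ evaluated at $\beta_\infty$. It is bounded below by the integrable function $-Cb^\ell$. Fatou's lemma and (4.2), followed by $\zeta\downarrow0$, give $\limsup\kappa\mathcal R_{as}\le2\alpha_\infty/(N-\beta_\infty)$. Thus $\alpha_\infty>a_0(\beta_\infty)$.

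If $\beta_\infty<1$, then $\alpha_\infty>2$, and Lemma 4.1(c) forces $\beta_\infty>0$ and $\alpha_\infty\le(1+\sqrt{\beta_\infty})^2$. If $\beta_\infty\ge1$, then $a_0(\beta_\infty)\le8/3<(1+\sqrt{\beta_\infty})^2$. So we can fix a nondegenerate compact interval

$$I\subset\big(a_0(\beta_\infty),\ \min\{\alpha_\infty,(1+\sqrt{\beta_\infty})^2\}\big).$$

For $0<a\le\max I$, the characteristic roots of (4.1) have modulus at most $\max(1,\beta)<N$. Hence the moments of $|P_\ell(a)|$ of orders in $(0,1]$ are jointly continuous in the order, $a$ and $\beta$. Summing (4.1) gives

$$\mathbb EP_\ell(a)=\frac{(1-q)(1-q\beta-a)}{(1-q)(1-q\beta)+qa}.$$

This is less than $-1$ exactly when $a>a_0(\beta)$. Thus $\mathbb E|P_\ell(a)|\ge1+c$ on $I$.

Suppose first that $\beta_\infty\le1$. At $a=1+\beta-2\sqrt\beta\cos\vartheta$,

$$P_j(a)=\beta^{j/2}\,\frac{\sin(j+1)\vartheta-\sqrt\beta\sin j\vartheta}{\sin\vartheta}.$$

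This alternates in sign at the points $\vartheta=i\pi/j$, $0<i<j$. So, for a fixed large $j$, we can choose $a=a_*\in I$ with $P_j(a)=0$. Then $\theta\ge c$.

The convex function $u\mapsto\mathbb E|P|^u$ is at most $1-\theta+u\,\mathbb E|P|$ on $(0,1]$, and it exceeds $1+c$ at $u=1$. It therefore equals 1 at some $p\in[c,1-c]$. With $p'=p+\eta$, convexity gives (H2). Since $\theta\ge c$, $\mathbb E|P|^t\to1$ and $|P_1(a)|=a-1>1$, the other hypotheses follow.

Suppose next that $\beta_\infty>1$, and first work at $\beta=\beta_\infty$. By Lemma 4.1(a) and dominated convergence, $\mathbb E|P_\ell(a)|=1-a\,\mathbb E\bar\tau_\ell+o(a)<1$ for small $a$. Let $a_1<\max I$ be the last point at which $\mathbb E|P_\ell(a_1)|=1$.

The variable $|P_\ell(a_1)|$ is not constant, since $|P_1|=|P_2|=1$ would force $a_1=2$ and $\beta\in\{0,1\}$. For a fixed $a$ slightly above $a_1$, we consequently have

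$$\mathbb E|P|^{2/3}<1<\mathbb E|P|,\qquad\mathbb E\max(1,|P|)<2.$$

Take $p=2/3$ and a fixed $p'<1$ with $\mathbb E|P|^{p'}>1$. These strict inequalities persist for $\beta$ near $\beta_\infty$. Choose $a_*$ by Lemma 4.1(b), with $\ell_*$ fixed and large. Then $\theta\ge c$ and $\mathbb E|P_*|<1$, while $\mathbb E|1-P_*|\le Ca_*$ is as small as we wish. This gives (H1)–(H4).

*Case 3: $N\le|\beta_\infty|<\infty$.* Fix a large odd $\ell_0$. Let $\ell_*\ge\ell_0$ be the least odd integer whose zero $a_*$ in Lemma 4.1(b) is at most $\alpha$. Take $a=a_*$. Then $a\ge c\alpha$ and $\theta\asymp N^{-\ell_*}$, and (H4) holds. Put

$$s=\frac{\log N}{\log\rho},\qquad D=\sum_{j=0}^{\ell_*}(N/\rho)^j.$$

We claim that $D\le C\sqrt{\log\kappa}$. We also claim that $\theta D$ and $(s-1)_+D$ can be made arbitrarily small by taking first $\ell_0$ and then $\kappa$ large.

If $|\beta_\infty|>N$, then $s<1$ and $D$ is bounded, so the claims hold. Otherwise, $\delta:=\log(|\beta|/N)\to0$. Let $\ell_1=\lceil\log_{|\beta|}(1/\underline a)\rceil\le C(\ell_*+\log\kappa)$. Take expectations in (4.14) with $b=|\beta|$, and use (4.2) and $\mathcal R_{as}\ge c/\kappa$. This gives

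$$|\beta|^{\ell_*}\le\frac C\alpha\le C\sum_{j=0}^{\ell_1}e^{\delta j}.$$

It follows that $\ell_*\le C(\log\log\kappa+\delta_+\log\kappa)$. If $\delta<0$, the sum is at most $C/|\delta|$, so $\delta_-\ell_*\to0$.

Now $\log(\rho/N)=\delta+O(a_*)$, and $a_*\ell_*$ is small. Hence

$$D\le C\min(\ell_*,1/\delta_+),\qquad(s-1)_+\le C(\delta_-+a_*),$$

with constants independent of $\ell_0$. The bound on $D$ follows by comparing $\delta_+$ with $1/\sqrt{\log\kappa}$. The other two claims follow from $D\le C\ell_*$.

For $0<u<s_1:=\min(1,s)$, let $\varphi(u)=\mathbb E|P|^u-1$. Splitting the sums at $\ell_*$ and using Lemma 4.1(b), we obtain

$$\varphi(u)\ge\theta\Big(\frac c{s-u}-CD\Big),\qquad\mathbb E(1+|1-P|)^u-1\le C\theta\Big(D+\frac1{s-u}\Big), \tag{4.15}$$

again with constants independent of $\ell_0$. The first inequality and the claims give $\varphi(s_1-c_1/D)>0$ for a small constant $c_1$. The second, applied at $u=s_1/2$ and combined with convexity in $u$, gives $\varphi(u)\le-\theta+Cu\theta D$ for $u\le s_1/2$.

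Thus $\varphi$ has a zero $p\in[c/D,\,s_1-c_1/D]$, which gives (H1). Put $p'=p+\eta$. Convexity and $\varphi(0+)=-\theta$ give (H2). Since $\eta D\to0$, we have $t=p+4\eta\le\min\{2p,\,s_1-c_1/(2D)\}$. By (4.15), $\mathbb E(1+|1-P|)^t-1\le C\theta D$. This quantity is $\lesssim\theta$ and is at most $1/2$, so (H3) holds as well. □

**Remark 4.6.** By Theorems 3.4 and 4.5, the best almost sure speedup on $\mathcal C_\kappa$ lies asymptotically between $N/(N-1)$ and $(N-1)/(N-2)$. We have not closed this gap, which equals $1/((N-1)(N-2))$.

## 5 Conclusion

With constant parameters, the momentum term of mBrasCPD cannot change the worst-case order $1/\kappa$ of the linear rate on $\mathcal C_\kappa$, either in expectation or almost surely. For third-order tensors and $\kappa\to\infty$, the best speedup is exactly $3/2$ in expectation and at most $2$ almost surely. The hard instances are affinely constrained CPD problems on which fiber sampling has no effect, so larger samples do not help. The results do not cover time-varying or adaptive parameters, or variants that store a separate momentum for each mode.

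## References

[1] J. M. Altschuler and P. A. Parrilo, Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule, arXiv:2412.05790.

[2] B. Derrida and H. J. Hilhorst, Singular behaviour of certain infinite products of random 2×2 matrices, *J. Phys. A* 16 (1983) 2641–2654.

[3] X. Fu, S. Ibrahim, H.-T. Wai, C. Gao, and K. Huang, Block-randomized stochastic proximal gradient for low-rank tensor factorization, *IEEE Trans. Signal Process.* 68 (2020) 2170–2185.

[4] G. Genovese, G. Giacomin, and R. L. Greenblatt, Singular behavior of the leading Lyapunov exponent of a product of random 2×2 matrices, *Comm. Math. Phys.* 351 (2017) 923–958.

[5] E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson, Global convergence of the heavy-ball method for convex optimization, arXiv:1412.7457.

[6] B. Goujaud, A. Taylor, and A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.

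[7] M. Hernanz, The optimal rate constant of heavy-ball momentum on smooth strongly convex functions, arXiv:2611.12310.

[8] Z. Liu, Q. Wang, and C. Cui, Multi-step inertial accelerated doubly stochastic gradient methods for block term tensor decomposition, arXiv:2501.04833.

[9] B. T. Polyak, Some methods of speeding up the convergence of iteration methods, *USSR Comput. Math. Math. Phys.* 4 (1964) 1–17.

[10] T. Sun, P. Yin, D. Li, C. Huang, L. Guan, and H. Jiang, Non-ergodic convergence analysis of heavy-ball algorithms, *In Proceedings of the AAAI Conference on Artificial Intelligence* (2019), arXiv:1811.01777.

[11] Q. Wang, C. Cui, and D. Han, A momentum block-randomized stochastic algorithm for low-rank tensor CP decomposition, *Pac. J. Optim.* 17 (2021) 433–452.

[12] Q. Wang, C. Cui, and D. Han, Accelerated doubly stochastic gradient descent for tensor CP decomposition, *J. Optim. Theory Appl.* 197 (2023) 665–704.
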